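# A sharp trace inequality for Hessians of the canonical barrier of a convex cone

Claude

*Autonomous unpublished manuscript*

## Abstract

Nesterov and Nemirovskii derived their accelerated path-following methods for semidefinite programming from an identity that limits how many eigenvalues of the Hessian can change by a large factor along the path. They regarded this property as specific to the log-determinant barrier. We ask whether every regular convex cone $K\subset\mathbf R^n$ has a barrier with the same property, and prove that its canonical barrier $F$ satisfies

$$\operatorname{Tr}\big(F''(x)^{-1}F''(y)\big)^{1/2}\le\langle -F'(y),x\rangle\qquad\text{for all }x,y\in\operatorname{int}K .$$

The Linear Programming case of the identity therefore holds on every such cone as an inequality, with no loss in the constant. We find all cases of equality and show that, up to an additive constant, no other $n$-normal barrier satisfies the inequality. For an arbitrary nondegenerate self-concordant function, the best constant in the symmetrized inequality equals, within an absolute factor, the constant of strong self-concordance. This extends the semidefinite bound for Conjugate-Gradient-based acceleration to general barriers on bounded domains, with that constant in place of the block size.

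**Key words:** self-concordant barriers; canonical barrier; path-following methods; Monge–Ampère equation; Bregman divergence

# 1 Introduction

Our subject is the spectrum of one Hessian of a barrier relative to another, when the two points may be arbitrarily far apart.

## 1.1 The problem

A *self-concordant function* will mean a $C^3$ function $f$ on an open convex subset of $\mathbf R^n$ which has a positive definite Hessian, tends to $+\infty$ at the boundary, and satisfies

$$|f'''(x)[h,h,h]|\le2\|h\|_x^3,\qquad \|h\|_x^2=h^Tf''(x)h.$$

It is a *$\Theta$-self-concordant barrier* if also $f'^T(f'')^{-1}f'\le\Theta$. A cone is *regular* if it is closed, convex and pointed and has a nonempty interior. A *$\Theta$-normal barrier* for such a cone is a self-concordant function on its interior with $f(\tau x)=f(x)-\Theta\ln\tau$ for $\tau>0$.

The *ratios* of a pair $(x,y)$ are the singular values $\lambda_1(x,y)\ge\dots\ge\lambda_n(x,y)$ of $f''(y)^{1/2}f''(x)^{-1/2}$. Their squares are the eigenvalues of $f''(x)^{-1}f''(y)$. We also use the Bregman divergence and its symmetrization:

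$$B(x,y)=f(x)-f(y)-\langle f'(y),x-y\rangle,\qquad D(x,y)=B(x,y)+B(y,x).$$

For $f(x)=-\sum\ln x_i$ the ratios are the numbers $x_i/y_i$, and

$$\sum_i\lambda_i=\langle-f'(y),x\rangle,\qquad\sum_i(\lambda_i+\lambda_i^{-1}-2)=D(x,y).\tag{1}$$

Consider the central path of a linear program with $m$ inequalities. Let $z_i$ be the factor by which the $i$-th slack changes when the penalty passes from $t$ to $t_+$. Then (1) gives

$$\sum_i\Big(\sqrt{t_+z_i}-\sqrt{t/z_i}\Big)^2=m\big(\sqrt{t_+}-\sqrt t\big)^2.\tag{2}$$

Nesterov and Nemirovskii [NN 93, Lemma 2.1] extended (2) to Linear Matrix Inequalities and called it the "main inequality". Take two points of the path with $t\le t_+\le(1+\delta)t$, where $\delta\le1$ and $q=\Theta\delta^2\ge1$. The main inequality has two consequences for them:

- **(a)** all ratios lie between $1/O(q)$ and $O(q)$;
- **(b)** for $\rho\ge8$, at most $O(\mu q/\rho)$ ratios exceed $\rho$, where $\mu$ is the largest block size.

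They proved (a) for every self-concordant barrier on a bounded domain [NN 93, Theorem 9.1], but saw no prospect of a similar extension of (b) [NN 93, Sect. 6]. Both relations in (1), however, make sense for any barrier.

**Definition 1.1** For a self-concordant function $f$, let $\mu(f)$ be the smallest $\mu$ such that

$$\sum_{i=1}^n\big(\lambda_i(x,y)+\lambda_i(x,y)^{-1}-2\big)\le\mu\,D(x,y)\qquad\text{for all }x,y.\tag{3}$$

Inequality (3) implies (b); see Sect. 4.2. The quantity that matters is the product $\mu(f)\Theta$, which is unchanged when $f$ is multiplied by a constant. For the logarithmic barrier of the orthant it equals $n$. Our question is the following.

> *Does every regular cone in $\mathbf R^n$ have a barrier that does as well? And what determines $\mu(f)$ for a given barrier?*

## 1.2 The canonical barrier

Let $K\subset\mathbf R^n$ be a regular cone. By a theorem of Cheng and Yau [CY 82], there is a unique smooth convex $F$ on $\operatorname{int}K$ which tends to $+\infty$ at the boundary, has a complete Hessian metric, and solves

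$$\ln\operatorname{Det}F''(x)=2F(x).\tag{4}$$

Hildebrand [Hi 14] and Fox [Fo 15, Theorem 1.4] proved that $F$ is an $n$-normal barrier for $K$. It is called the *canonical barrier*.

We also need three standard facts [NN 94, Chapter 2].

**S.1.** If $\|h\|_x\le1$, then $x+h$ lies in the closure of the domain.

**S.2.** The Legendre transform $f^*$ of a self-concordant $f$ is self-concordant. The map $f'$ is a diffeomorphism between the two domains, and $(f^*)''(f'(y))=f''(y)^{-1}$.

**S.3.** A $\Theta$-normal barrier $f$ for $K$ is a $\Theta$-self-concordant barrier and satisfies $\langle-f'(x),x\rangle=\Theta$. The function $f_*(s)=f^*(-s)$ is a $\Theta$-normal barrier for the dual cone $K^*$.

## 1.3 Earlier work and summary of results

Let $\mu_0(f)$ be the smallest $\mu_0$ for which

$$\big\|f''(x)^{-1/2}f'''(x)[h]\,f''(x)^{-1/2}\big\|_F^2\le4\mu_0\|h\|_x^2\qquad\text{for all }x,h,$$

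where $\|\cdot\|_F$ is the Frobenius norm. Self-concordance gives $\mu_0(f)\le n$. The condition $\mu_0\le1$ is the *strong self-concordance* of Laddha, Lee and Vempala [LLV 20], which Vladu [Vl 23] used to maintain preconditioners along the path. The canonical barrier satisfies it [Hi 14, Fo 15]. This fact is a form of Calabi's theorem that complete hyperbolic affine spheres have nonpositive Ricci curvature [Ca 72].

This local condition can be integrated. Put

$$d(x,y)=\Big(\sum_i\ln^2\lambda_i(x,y)\Big)^{1/2}.$$

Then $2d$ is the distance between $f''(x)$ and $f''(y)$ in the metric $\|H^{-1/2}\,dH\,H^{-1/2}\|_F$ on positive definite matrices [Bh 07, Chapter 6]. Hence $d$ obeys the triangle inequality, and $d(x,y)$ is at most $\sqrt{\mu_0}$ times the length, in the local norms, of any curve from $x$ to $y$. The straight segment has length at most $\sqrt{D(x,y)}$ by the Cauchy inequality. Thus

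$$\sum_i\ln^2\lambda_i(x,y)\le\mu_0(f)\,D(x,y).\tag{5}$$

As far as we know, (a) and (5) are the best available long-range estimates in the absence of algebraic structure. Even for $\mu_0=1$ they allow about $q/\ln^2q$ ratios of order $q$, whereas (3) with $\mu=1$ allows only $O(1)$. For symmetric cones, Permenter [Pe 20] has a version of (2) in terms of Jordan-algebra eigenvalues.

Our first result answers the first question.

**Theorem 1.1** *Let $F$ be the canonical barrier of a regular cone $K\subset\mathbf R^n$.*

(i) *For all $x,y\in\operatorname{int}K$,*

$$\sum_{i=1}^n\lambda_i(x,y)\le\langle-F'(y),x\rangle.\tag{6}$$

*Consequently, (3) holds with $\mu=1$.*

(ii) *Equality holds in (6) if and only if there is a decomposition $K=K_1\oplus\dots\oplus K_m$, $m\ge1$, in which each component of $y$ is a positive multiple of the corresponding component of $x$.*

(iii) *Every $\Theta$-normal barrier $f$ for $K$ satisfies $\mu(f)\Theta\ge n$. Equality holds if and only if $f=(\Theta/n)F+\mathrm{const}$.*

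Expanding (6) to second order at $y=x$ gives $\mu_0(F)\le1$, so (6) is a global strengthening of Calabi's estimate. Our second result answers the second question.

**Theorem 1.2** *There is an absolute constant $C$ such that every self-concordant function satisfies*

$$\mu_0(f)\le\mu(f)\le C\mu_0(f).$$

In other words, $\ln^2\lambda$ in (5) can always be replaced by the exponentially larger $\lambda+\lambda^{-1}-2$, at the price of an absolute factor.

Section 2 proves parts (i) and (iii) of Theorem 1.1, and the Appendix proves part (ii). Section 3 proves Theorem 1.2. Section 4 returns to the path-following method.

# 2 The Main Inequality on an Arbitrary Cone

We use a maximum principle in two points, one in $K$ and one in $K^*$. Two-point maximum principles are a standard tool; see the survey [An 15]. Differentiating a Monge–Ampère equation twice to produce squares of third derivatives goes back to Calabi. The particular feature here is that the two points can be moved together so that these terms form a complete square.

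## 2.1 Preliminary remarks

If $s=-F'(y)$, then $F_*(s)=-n-F(y)$ and $F_*''(s)=F''(y)^{-1}$. Therefore (4) gives

$$\ln\operatorname{Det}F_*''=2F_*+2n.\tag{7}$$

On $\operatorname{int}K\times\operatorname{int}K^*$ define

$$\psi(x,s)=\big\|F_*''(s)^{-1/2}F''(x)^{-1/2}\big\|_1,\qquad u(x,s)=\langle s,x\rangle,$$

where $\|\cdot\|_1$ is the sum of singular values. Both functions are positive and smooth. Inequality (6) says that $\psi\le u$.

Let $\|e\|_x\le1$ and $\|g\|_s\le1$, the second norm being that of $F_*$. By S.1, $x\pm e\in K$ and $s\pm g\in K^*$. Hence

$$|\langle s,e\rangle|\le u,\qquad|\langle g,x\rangle|\le u,\qquad\langle g,e\rangle\le u.\tag{8}$$

The last relation follows from $\langle s-g,x+e\rangle+\langle s+g,x-e\rangle\ge0$. It bounds each singular value by $u$, so $\psi\le nu$. Our task is to remove the factor $n$.

Fix $(x,s)$. The singular value decomposition provides $n\times n$ matrices $E$ and $W$ with

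$$E^TF''(x)E=I,\qquad W^TF_*''(s)W=I,\qquad W^TE=\Lambda,\tag{9}$$

where $\Lambda$ is positive diagonal and $\operatorname{Tr}\Lambda=\psi(x,s)$. The *slice* through $(x,s)$ is the affine map

$$a\mapsto(x+Ea,\ s-Wa),\qquad a\in\mathbf R^n.$$

We restrict functions of two points to the slice. The symbols $\nabla$ and $\Delta$ denote the ordinary gradient and Laplacian in $a$, taken at $a=0$.

Set

$$P(a)=E^TF''(x+Ea)E,\qquad R(a)=W^TF_*''(s-Wa)W,$$

$$Y(a)=R(a)^{-1/2}\Lambda P(a)^{-1/2},\qquad\chi(a)=\operatorname{Tr}Y(a).$$

The columns of $EP^{-1/2}$ and of $WR^{-1/2}$ are orthonormal bases for the local norms at the two points of the slice. Since $Y=(WR^{-1/2})^T(EP^{-1/2})$, we have $\psi=\|Y\|_1$ on the slice. Therefore

$$\chi\le\psi\ \text{ on the slice, with equality at }a=0.\tag{10}$$

## 2.2 Key estimate

Subscripts on $P$ and $R$ denote partial derivatives at $a=0$.

**Lemma 2.1** *One has*

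$$\Delta u=-2\operatorname{Tr}\Lambda,\qquad\Delta\chi=-2\operatorname{Tr}\Lambda+\frac14\sum_{i=1}^n\operatorname{Tr}\big(\Lambda(P_i+R_i)^2\big).\tag{11}$$

*In particular, $\Delta\chi\ge\Delta u$.*

**Proof.** The quadratic part of $u$ on the slice is $-a^T\Lambda a$. This gives the first relation.

The matrix $P(a)$ is the Hessian of $p(a)=F(x+Ea)$, and (4) gives $\ln\operatorname{Det}P=2p+\mathrm{const}$. Differentiating in $a_j$ and $a_k$ at $a=0$, where $P=I$, we get

$$\operatorname{Tr}P_{jk}-\operatorname{Tr}(P_jP_k)=2I_{jk}.$$

By the symmetry of partial derivatives of $p$,

$$\operatorname{Tr}P_{jk}=\sum_ip_{iijk}=\Big(\sum_iP_{ii}\Big)_{jk},\qquad\operatorname{Tr}(P_jP_k)=\sum_{i,l}p_{ijl}p_{ikl}=\Big(\sum_iP_i^2\Big)_{jk}.$$

Thus $\sum_iP_{ii}=\sum_iP_i^2+2I$. The expansion $(I+H)^{-1/2}=I-\frac12H+\frac38H^2+O(\|H\|^3)$ now yields

$$\partial_i(P^{-1/2})=-\tfrac12P_i,\qquad\Delta(P^{-1/2})=\sum_i\big(-\tfrac12P_{ii}+\tfrac34P_i^2\big)=\tfrac14\sum_iP_i^2-I.$$

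By (7), the same formulae hold for $R$, which is the Hessian of $a\mapsto F_*(s-Wa)$. The product rule gives

$$\Delta\chi=-2\operatorname{Tr}\Lambda+\sum_i\Big(\tfrac14\operatorname{Tr}(\Lambda P_i^2)+\tfrac14\operatorname{Tr}(\Lambda R_i^2)+\tfrac12\operatorname{Tr}(\Lambda P_iR_i)\Big).$$

The matrices $\Lambda$, $P_i$, $R_i$ are symmetric, so $\operatorname{Tr}(\Lambda P_iR_i)=\operatorname{Tr}(\Lambda R_iP_i)$, and (11) follows. ∎

## 2.3 Proof of Theorem 1.1 (i)

**1.** The supremum of $\psi/u$ need not be attained a priori, so we add a penalty, as in the Omori–Yau maximum principle. Fix $\bar s\in\operatorname{int}K^*$ and $\bar x\in\operatorname{int}K$, and put

$$\omega(x,s)=F(x)+2n\ln(1+\langle\bar s,x\rangle)+F_*(s)+2n\ln(1+\langle s,\bar x\rangle).$$

With $\ell=\langle\bar s,x\rangle$, the first two terms add up to $F(x/\ell)+n\ln\big((1+\ell)^2/\ell\big)$. The point $x/\ell$ lies in a compact base of $K$, and $F$ tends to $+\infty$ at the boundary of that base. The last two terms behave in the same way. So the sublevel sets of $\omega$ are compact subsets of $\operatorname{int}K\times\operatorname{int}K^*$.

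On every slice,

$$|\nabla\omega|\le2(\sqrt n+2n)\le6n,\qquad\Delta\omega\le2n,\qquad|\nabla\ln u|\le2.\tag{12}$$

The gradient bounds follow from S.3 and (8). For the Laplacian, each of $F$ and $F_*$ contributes $n$, and the two logarithms are concave.

**2.** Let $\varepsilon>0$. Since $\psi\le nu$, the function $\ln(\psi/u)-\varepsilon\omega$ attains its maximum. Consider the slice through a maximizer. By (10), the function $\ln\chi-\ln u-\varepsilon\omega$ has a local maximum at $a=0$. Hence

$$\nabla\ln\chi=\nabla\ln u+\varepsilon\nabla\omega,$$

and by (11) and (12),

$$\begin{aligned}0&\ge\frac{\Delta\chi}{\chi}-\frac{\Delta u}{u}-|\nabla\ln\chi|^2+|\nabla\ln u|^2-\varepsilon\Delta\omega\\&\ge-2+\frac{2\psi}{u}-24n\varepsilon-36n^2\varepsilon^2-2n\varepsilon.\end{aligned}$$

Thus $\psi/u\le1+13n\varepsilon+18n^2\varepsilon^2$ at the maximizer. At an arbitrary point, therefore,

$$\ln(\psi/u)\le\varepsilon(\omega-\min\omega)+\ln(1+13n\varepsilon+18n^2\varepsilon^2).$$

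Letting $\varepsilon\to0$ proves (6).

**3.** The ratios of $(y,x)$ are the reciprocals of those of $(x,y)$. By S.3,

$$D(x,y)=\langle-F'(y),x\rangle+\langle-F'(x),y\rangle-2n.$$

Adding (6) for the two pairs gives (3) with $\mu=1$. ∎

**Remark 2.1** By (4), $\sum\ln\lambda_i(x,y)=F(y)-F(x)$. So (6) is equivalent to

$$\sum_i(\lambda_i-1-\ln\lambda_i)\le B(x,y).$$

**Remark 2.2** The proof of $\psi\le u$ uses the duality of the two cones only through the nonnegativity of $u$. Let $K\subset\widetilde K$ be regular cones in $\mathbf R^n$ with canonical barriers $F$ and $\widetilde F$. Running the proof on $K\times\widetilde K^*$ gives

$$\big\|\widetilde F''(y)^{1/2}F''(x)^{-1/2}\big\|_1\le\langle-\widetilde F'(y),x\rangle,\qquad x\in\operatorname{int}K,\ y\in\operatorname{int}\widetilde K.$$

At $y=x$, the arithmetic mean of these singular values is at most 1. The known monotonicity $\widetilde F\le F$, which follows from the Schwarz lemma for volume forms [Fo 15, Corollary 1.1], says this of their geometric mean.

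## 2.4 Proof of Theorem 1.1 (iii)

Let $f$ be a $\Theta$-normal barrier for $K$, and put $\mu=\mu(f)$. Replace $y$ by $\tau y$ in (3), multiply by $\tau$, and let $\tau\to0$. By homogeneity,

$$\sum_i\lambda_i(x,y)\le\mu\langle-f'(y),x\rangle.$$

At $x=y$ this reads $n\le\mu\Theta$. Together with (i), it shows that $\mu(F)=1$. Hence $\mu\Theta=n$ when $f=(\Theta/n)F+\mathrm{const}$.

Conversely, let $\mu\Theta=n$ and put $V=\frac12\ln\operatorname{Det}f''$. The inequality between the arithmetic and geometric means gives

$$n\exp\{(V(y)-V(x))/n\}\le\mu\langle-f'(y),x\rangle,$$

with equality at $x=y$. Differentiating in $x$ there, we get $V'=\mu f'$. So $\mu f$, after a constant is added, solves (4).

It remains to compare the two solutions. Call them $F_1$ and $F_2$, in either order. For $z\in\operatorname{int}K$ and $\varepsilon>0$, consider

$$w(x)=F_1(x+z)-F_2(x)-\varepsilon\langle\bar s,x\rangle.$$

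We have $F_1(x+z)\le F_1(z)$, because $-F_1'$ takes its values in $K^*$. The function $F_2+\varepsilon\langle\bar s,\cdot\rangle$ has compact sublevel sets in $\operatorname{int}K$. So $w$ attains its maximum.

At a maximizer $F_1''(x+z)\preceq F_2''(x)$, and (4) gives $F_1(x+z)\le F_2(x)$. Hence $w\le0$ everywhere. Letting $z\to0$ and $\varepsilon\to0$ gives $F_1\le F_2$. By symmetry, $F_1=F_2$. ∎

# 3 Generalizations: Arbitrary Self-Concordant Functions

We now prove Theorem 1.2. The left inequality is local. Let $\sigma_i$ be the eigenvalues of $f''(x)^{-1/2}f'''(x)[h]f''(x)^{-1/2}$. For $y=x+\tau h$, the two sides of (3) are

$$\frac{\tau^2}4\sum_i\sigma_i^2+o(\tau^2)\qquad\text{and}\qquad\mu\tau^2\|h\|_x^2+o(\tau^2).$$

Hence $\mu_0\le\mu$.

If $\mu_0=0$, the Hessian is constant and the right inequality is trivial. Otherwise replace $f$ by $\mu_0f$. This function is self-concordant and has the same ratios. By (5), we may then assume throughout this section that

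$$d(x,y)^2\le D(x,y)\qquad\text{for all }x,y.\tag{13}$$

Passing from $f$ to $f^*$ inverts the ratios and preserves $D$, so (13) holds for $f^*$ as well.

The idea is that large ratios allow us to decrease $B$, which is nonnegative. The proof of (a) in [NN 93, Appendix B] perturbs the two points symmetrically along one direction. We select the perturbation in a $k$-dimensional subspace by a volume argument, and do so for $k=1,2,4,\dots$ in turn.

## 3.1 A volume estimate

**Lemma 3.1** *Let the $k$ columns of $E$ be orthonormal for $\|\cdot\|_x$. There is a compact set $U=-U\subset\mathbf R^k$ whose volume is at least that of the ball of radius $\sqrt k/(2e^3)$, such that for every $a\in U$ the points $x\pm Ea$ lie in the domain of $f$ and*

$$D(x,x+Ea)+D(x,x-Ea)\le k.\tag{14}$$

**Proof.** Let $p(a)=f(x+Ea)+f(x-Ea)$, and use Minty's parametrization $T(a)=a+p'(a)$. The map $T$ is the gradient of an even, strongly convex function which tends to $+\infty$ at the boundary of its domain. It is therefore an odd diffeomorphism of that domain onto $\mathbf R^k$.

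Let $U$ be the preimage under $T$ of the closed ball of radius $2\sqrt k$ centred at $0$. Write $D_\pm=D(x,x\pm Ea)$. For $a\in U$,

$$D_++D_-=\langle a,p'(a)\rangle\le\tfrac14|T(a)|^2\le k,$$

which is (14).

Next, $T'(a)=I+H_++H_-$, where $H_\pm=E^Tf''(x\pm Ea)E$. By interlacing, the $i$-th largest eigenvalue of $H_\pm$ is at most $\lambda_i(x,x\pm Ea)^2$. Using $1+\lambda^2\le2e^{2|\ln\lambda|}$, the Cauchy inequality and (13), we obtain

$$\operatorname{Det}(I+H_\pm)\le2^k\exp\{2\sqrt{kD_\pm}\}.$$

Since $H_\pm$ are positive semidefinite, on $U$ we have

$$\operatorname{Det}T'\le\operatorname{Det}(I+H_+)\operatorname{Det}(I+H_-)\le4^ke^{2\sqrt2\,k}\le(4e^3)^k.$$

The change of variables formula gives the bound on the volume. ∎

## 3.2 Decreasing the divergence

Put $\gamma_k(x,y)=\big(\lambda_1(x,y)\cdots\lambda_k(x,y)\big)^{1/k}$.

**Lemma 3.2** *For every pair $(x,y)$ and every $k\in\{1,\dots,n\}$, there is a pair $(x',y')$ with $d(x,x')\le\sqrt k$, $d(y,y')\le\sqrt k$ and*

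$$B(x',y')\le B(x,y)+k-\frac{k\,\gamma_k(x,y)}{4e^6}.$$

**Proof.** Let $s=f'(y)$. Then $B(x,y)=\Gamma(x,s)$, where

$$\Gamma(x,s)=f(x)+f^*(s)-\langle s,x\rangle.$$

As in (9), choose $n\times k$ matrices $E$ and $W$ whose columns are orthonormal for $f''(x)$ and $(f^*)''(s)$ respectively, with $W^TE=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. Apply Lemma 3.1 to $(f,x,E)$ and to $(f^*,s,W)$, obtaining sets $U$ and $U_*$.

Let $\beta$ be the maximum of $a^T\Lambda b$ over $U\times U_*$. Then $\Lambda U_*\subset\beta(\operatorname{conv}U)^\circ$. By the Blaschke–Santaló inequality [Sc 14], the volumes of a symmetric convex body in $\mathbf R^k$ and of its polar have product at most $v_k^2$, where $v_k$ is the volume of the unit ball. Hence

$$\gamma_k^k\operatorname{vol}(U)\operatorname{vol}(U_*)\le\beta^kv_k^2,\qquad\text{so that}\qquad\beta\ge\frac{k\gamma_k}{4e^6}.$$

Take $(a,b)$ attaining $\beta$. Since $B\le D$, inequality (14) gives

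$$f(x+Ea)+f(x-Ea)-2f(x)\le k,$$

and the same holds for $f^*$ at the points $s\pm Wb$. Consequently,

$$\tfrac12\Gamma(x+Ea,s+Wb)+\tfrac12\Gamma(x-Ea,s-Wb)\le\Gamma(x,s)+k-\beta.$$

Let $(x',f'(y'))$ be whichever of these two pairs has the smaller value of $\Gamma$. The bounds on $d$ follow from (13) and (14). ∎

## 3.3 Proof of Theorem 1.2

Fix $(x,y)$ and $k\le n$, and write $\lambda_i=\lambda_i(x,y)$. Start from $(x_0,y_0)=(x,y)$. For each $j\ge0$ with $2^j\le k$, obtain $(x_{j+1},y_{j+1})$ from $(x_j,y_j)$ by Lemma 3.2 in dimension $2^j$. By the triangle inequality,

$$d(x,x_j),\ d(y,y_j)\le\sum_{l<j}2^{l/2}\le\tfrac52\,2^{j/2}.$$

The product of the $l$ largest singular values is submultiplicative, and $\ln\gamma_l\le d/\sqrt l$. For $l=2^j$ this gives

$$\lambda_l\le\gamma_l(x,y)\le\gamma_l(x,x_j)\,\gamma_l(x_j,y_j)\,\gamma_l(y_j,y)\le e^5\gamma_l(x_j,y_j).$$

Add up the inequalities of Lemma 3.2, and use that $B$ is nonnegative at the last pair. With $C_0=4e^{11}$,

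$$\sum_{i\le k}\lambda_i\le\sum_{j:\,2^j\le k}2^j\lambda_{2^j}\le C_0\big(B(x,y)+2k\big).\tag{15}$$

Now split the ratios into three groups.

- *Ratios $\lambda_i\ge4C_0$.* Apply (15) with $k$ equal to their number. The term $2C_0k$ is at most half of the left-hand side, so these ratios add up to at most $2C_0B(x,y)$.
- *Ratios $\lambda_i\le1/(4C_0)$.* Exchanging $x$ and $y$ shows that their reciprocals add up to at most $2C_0B(y,x)$.
- *The remaining ratios.* For these, $\lambda+\lambda^{-1}-2\le4C_0\ln^2\lambda$. By (13), they contribute at most $4C_0D(x,y)$ to the left-hand side of (3).

Thus (3) holds with $\mu=6C_0$. ∎

**Corollary 3.1** *The universal and entropic barriers of every convex body satisfy (3) with an absolute constant $\mu$.*

**Proof.** By [LLV 20, Lemma 1.6], $\sqrt{\mu_0}$ for these barriers is at most an absolute multiple of the Kannan–Lovász–Simonovits constant. That constant is bounded independently of the dimension [SZ 26, BKL 26]. Apply Theorem 1.2. ∎

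# 4 Applications to the Path-Following Method

Let $G\subset\mathbf R^n$ be a convex body, that is, a compact convex set with a nonempty interior. Let $f$ be a $\Theta$-self-concordant barrier for $G$, and put

$$x(t)=\operatorname{argmin}\{tc^Tx+f(x)\}.$$

Differentiating $f'(x(t))=-tc$ gives

$$-c^T\dot x(t)=\|\dot x(t)\|_{x(t)}^2\le\Theta/t^2.\tag{16}$$

## 4.1 The main inequality along the path

**Proposition 4.1** *Let $G=\{x\mid\mathcal A(x)\in K\}$, where $K\subset\mathbf R^m$ is a regular cone and $\mathcal A$ is an injective affine map whose image meets $\operatorname{int}K$. Let $f=F\circ\mathcal A$, with $F$ the canonical barrier of $K$. Then $\mu(f)\le1$, and for all $t,t_+>0$ the ratios $z_i=\lambda_i(x(t_+),x(t))$ satisfy*

$$\sum_{i=1}^n\Big(\sqrt{t_+z_i}-\sqrt{t/z_i}\Big)^2\le m\big(\sqrt{t_+}-\sqrt t\big)^2.\tag{17}$$

**Proof.** Put $X=\mathcal A(x(t))$ and $X_+=\mathcal A(x(t_+))$. As in [NN 93, Lemma 2.1], the optimality conditions give

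$$t_+\langle F'(X),X_+-X\rangle=t\langle F'(X_+),X_+-X\rangle.$$

By S.3, this is

$$t_+\langle-F'(X),X_+\rangle+t\langle-F'(X_+),X\rangle=m(t+t_+).$$

So by (6), the $m$ ratios $\zeta_i$ of $(X_+,X)$ satisfy $\sum(t_+\zeta_i+t/\zeta_i)\le m(t+t_+)$. Subtracting $2m\sqrt{tt_+}$ gives (17) with the $\zeta_i$ in place of the $z_i$.

When both Hessians are restricted to a subspace, the $j$-th largest ratio cannot increase and the $j$-th smallest cannot decrease. The summand in (17) is nonnegative, decreases to the left of its zero, and increases to the right of it. Hence the sum cannot increase under restriction. The same argument applies to (3), whose right-hand side is unchanged. ∎

Inequality (17) has exactly the right-hand side of the Linear Programming identity (2).

**Corollary 4.1** *Every convex body in $\mathbf R^n$ has an $(n+1)$-self-concordant barrier with $\mu\le1$. Conversely, every $\Theta$-self-concordant barrier $f$ for a convex body in $\mathbf R^n$ satisfies $\mu(f)\Theta\ge n/4$.*

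**Proof.** For the first claim, apply Proposition 4.1 to the cone over $G$.

For the second, let $v$ be a point of $G$ farthest from the origin, and take $c=-v$. Then $|z-v|^2\le2c^T(z-v)$ for all $z\in G$. Integrating (16) gives $c^T(x(t)-v)\le\Theta/t$. If $\|h\|_{x(t)}\le1$, then by S.1,

$$2|h|^2\le|x(t)+h-v|^2+|x(t)-h-v|^2\le4\Theta/t.$$

Thus $f''(x(t))\succeq\frac t{2\Theta}I$, and for large $t$

$$d(x(1),x(t))\ge\tfrac12\sqrt n\,\ln t-\mathrm{const}.$$

By (16), the path from $x(1)$ to $x(t)$ has length at most $\sqrt\Theta\ln t$, so $d(x(1),x(t))\le\sqrt{\mu_0\Theta}\,\ln t$. Letting $t\to\infty$ gives $\mu_0\Theta\ge n/4$, and $\mu\ge\mu_0$. ∎

## 4.2 Efficiency of CG-based acceleration

Let $f$ again be an arbitrary $\Theta$-self-concordant barrier for $G$. Let $t\le t_+\le(1+\delta)t$, where $\Theta^{-1/2}\le\delta\le1$, and put $q=\Theta\delta^2$ and $\bar\mu=\max\{1,\mu_0(f)\}$.

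A *$\nu$-solution* of a positive definite system is a vector whose error, in the energy norm, is at most $\nu$ times that of the zero vector.

**Proposition 4.2** (i) *For every $\rho\ge4$, at most $2\mu(f)q/\rho\le2C\mu_0(f)q/\rho$ ratios of $(x(t),x(t_+))$ lie outside $[\rho^{-1},\rho]$.*

(ii) *For $\nu\in(0,1/2)$, the Conjugate Gradient method prescaled by $f''(x(t))$ finds a $\nu$-solution of any system with matrix $f''(x(t_+))$ in $O(\sqrt{\bar\mu}\,q\ln(2/\nu))$ steps of exact arithmetic.*

**Proof.** By (16),

$$D(x(t),x(t_+))=(t_+-t)\,c^T(x(t)-x(t_+))\le\Theta\frac{(t_+-t)^2}{tt_+}\le q.$$

A ratio outside $[\rho^{-1},\rho]$ contributes at least $\rho/2$ to the left-hand side of (3). This proves (i).

For (ii) we use [NN 93, Proposition 2.2]: if the prescaled matrix has no eigenvalue below $1/\rho_l$ and at most $k$ eigenvalues above $\rho_r$, then $k+O(\sqrt{\rho_l\rho_r}\ln(2/\nu))$ steps suffice. By (a), we may take $\rho_l=O(q^2)$. By (i) with $\rho=4\sqrt{\bar\mu}$, we may take $\rho_r=16\bar\mu$ and $k=O(\sqrt{\bar\mu}\,q)$. ∎

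Part (i) is statement (b) for an arbitrary barrier. For bounded $\bar\mu$, part (ii) also follows from (a) and (5). In general those estimates give a factor of order $\bar\mu/\ln^2(2\bar\mu)$ in place of $\sqrt{\bar\mu}$.

The scheme of [NN 93, Sect. 2.2] renews the prescaling matrix once per penalty segment of relative length $\delta$. Fix its path tolerance and penalty rate. Then $\nu$ is a constant, and the Hessians at the iterates are within constant factors of those on the path [NN 93, Proposition 2.1 and Sect. 6]. So the step count in (ii) applies to the scheme.

In the notation of that paper, let $Q_e$ be the cost of processing a Hessian and $M_e$ the cost of a solve with it. Let $Q$ be the cost of computing a gradient and preparing for Hessian–vector products, and $M$ the cost of one such product. Doubling the penalty then costs

$$O\Big((Q_e+M_e)\delta^{-1}+\sqrt\Theta\,\big(Q+(M+M_e)\sqrt{\bar\mu}\,\Theta\delta^2\big)\Big).$$

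The basic method costs of order $\sqrt\Theta(Q_e+M_e)$. Put $r=(M+M_e)/(Q_e+M_e)$ and assume $r\sqrt{\bar\mu}\le1$. With $\delta=\min\{1,\Theta^{-1/2}(r\sqrt{\bar\mu})^{-1/3}\}$, the ratio of the two costs is

$$\mathcal R=O\Big(\frac Q{Q_e+M_e}+\frac1{\sqrt\Theta}+\bar\mu^{1/6}r^{1/3}\Big).\tag{18}$$

For general barriers, [NN 93] has $r^{1/5}$ as the last term. The term $\mu^{1/6}r^{1/3}$ is obtained there only for problems given by matrix blocks of size at most $\mu$.

The semidefinite case is recovered from (18). For one block of $-\ln\operatorname{Det}$, let the normalized direction have eigenvalues $h_i$. The normalized third derivative then has eigenvalues $-(h_i+h_j)$, $i\le j$, which gives $\mu_0\le(\mu+1)/2$.

# 5 Concluding Remarks

The main inequality does not depend on the algebra of the semidefinite cone. Every regular cone in $\mathbf R^n$ has exactly one $n$-normal barrier, up to an additive constant, that satisfies it with the constant of Linear Programming. For any other barrier the loss is determined, within an absolute factor, by a norm of the third derivative.

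These results are structural. We give no method for evaluating the canonical barrier, and (18) compares two methods that use the same barrier. We have not tried to reduce the constant in Theorem 1.2, and we do not know whether $\mu(f)=\mu_0(f)$ for every self-concordant $f$.

# Appendix A. Proof of Theorem 1.1 (ii)

By uniqueness, the canonical barrier of $K_1\oplus\dots\oplus K_m$ is, up to a constant, the sum of the canonical barriers $F_j$ of the summands. Both sides of (6) are then sums over $j$. If $y_j=r_jx_j$ for every $j$, both equal $\sum_jn_j/r_j$, where $n_j=\dim K_j$. This proves sufficiency.

For necessity, let equality hold at $(x^0,y^0)$ and put $s^0=-F'(y^0)$. Let $\mathcal Z$ be the zero set of the smooth nonpositive function $w=\psi-u$. It contains $(x^0,s^0)$.

**1.** *At every point of $\mathcal Z$ one has $R_i=-P_i$ and $P_i\Lambda=\Lambda P_i$.*

On the slice through such a point, $\chi-u$ is maximal at $a=0$. So $\Delta\chi\le\Delta u$, and (11) forces $R_i=-P_i$. It follows that

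$$Y_i:=\partial_iY(0)=\tfrac12(P_i\Lambda-\Lambda P_i)$$

is skew-symmetric. For $\tau>0$, put

$$\chi_\tau(a)=\operatorname{Tr}\Big(\exp\Big\{-\tau\sum_ia_iY_i\Big\}\,Y(a)\Big).$$

The exponential is an orthogonal matrix, so $\chi_\tau\le\psi\le u$, with equality at $a=0$. Since $\Delta\chi=\Delta u$, we get

$$0\ge\Delta\chi_\tau-\Delta u=2\tau\sum_i\|Y_i\|_F^2+O(\tau^2).$$

Hence all $Y_i$ vanish.

**2.** *Propagation of equality.*

In the notation (9), the matrix $J=WE^{-1}$ is symmetric and positive definite, because $E^TJE=\Lambda$. It solves $JF_*''(s)J=F''(x)$. This equation has a unique positive definite solution, which depends smoothly on $(x,s)$.

Let $e_i(x)$ be the columns of $F''(x)^{-1/2}$. Define smooth vector fields and an operator by

$$Z_i(x,s)=\big(e_i(x),\,-J(x,s)e_i(x)\big),\qquad\mathcal Lw=\sum_iw''[Z_i,Z_i].$$

At each point, $\mathcal L$ is the Laplacian along the slice through that point, since the Laplacian does not depend on the orthonormal basis. By (10) and Lemma 2.1,

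$$\mathcal Lw\ge\Delta\chi-\Delta u\ge0\qquad\text{everywhere}.$$

The operator has the form $\sum_iZ_i^2+Z_0$ with a smooth field $Z_0$. For such operators Bony's maximum principle [Bo 69] says that, if $\mathcal Lw\ge0$, the set where $w$ attains its maximum is invariant under the local flows of $Z_1,\dots,Z_n$. Thus $\mathcal Z$ is invariant under these flows.

**3.** *A constant operator.*

Let $T(x,s)=F_*''(s)F''(x)$. On a slice,

$$E^{-1}TE=\Lambda^{-1}R(a)\Lambda^{-1}P(a).$$

By step 1, its first derivatives at $a=0$ vanish when the base point is in $\mathcal Z$. By step 2, $T$ therefore equals $T^0=T(x^0,s^0)$ along every broken integral curve of the $Z_i$ that starts at $(x^0,s^0)$.

The $e_i(x)$ form a frame depending only on $x$, so the $x$-projections of these curves cover a neighbourhood of $x^0$. In that neighbourhood

$$F''(x)T^0=F''(x)F_*''(s)F''(x)$$

is symmetric. The function $F$ is real analytic, being a smooth solution of an analytic elliptic equation [Mo 58]. Hence $F''(x)T^0$ is symmetric on all of $\operatorname{int}K$.

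**4.** *The decomposition.*

The operator $T^0$ is diagonalizable. Let $r_1^2,\dots,r_m^2$ be its distinct eigenvalues, with $r_j>0$, and let $V_1,\dots,V_m$ be the eigenspaces. By step 3, these are $F''(x)$-orthogonal at every $x$.

Since $\operatorname{int}K$ is convex, it follows that $F(x)=\sum_jF_j(x_j)$, where $F_j$ is smooth on the projection $\Omega_j$ of $\operatorname{int}K$ to $V_j$. This sum is continuous on the connected open set $\Omega_1\times\dots\times\Omega_m$. As $F$ tends to $+\infty$ at $\partial K$, that set contains no boundary point of $K$, and so it coincides with $\operatorname{int}K$.

Thus $K=K_1\oplus\dots\oplus K_m$ with $K_j=\operatorname{cl}\Omega_j$, and the $F_j$ are the canonical barriers up to constants. The relation $T^0=r_j^2I$ on $V_j$ means that $F_j''(y^0_j)=F_j''(r_jx^0_j)$. By (4),

$$F_j(y_j^0)=F_j(r_jx_j^0).$$

Equality in (6) must hold in each summand, which gives $\langle-F_j'(y_j^0),r_jx_j^0\rangle=n_j$. So the Bregman divergence of $F_j$ between $r_jx_j^0$ and $y_j^0$ is zero, and strict convexity gives $y_j^0=r_jx_j^0$. ∎
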